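\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\mK}{\mathcal K}
\newcommand{\mC}{\mathcal C}
\newcommand{\res}{\mathbf{res}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Convergence Proof, and a Correction,\\
for a Reweighted Penalized Conditional Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized conditional gradient method (P-CGM) and its reweighted version
(RP-CGM) run on an unbounded domain, so their analysis must control the length
of each step. Sun and Bach state that, with step size $2/(t+1)$, both methods
reduce the objective error and the best residual at rate $O(1/t)$. We show that
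this is false for RP-CGM: in one dimension, both quantities can decay as slowly
as a power of $1/\log t$. We then give a short, self-contained proof of a
corrected theorem. It rests on one inequality, which bounds the squared step
length by an affine function of the residual. Without assuming bounded iterates,
it gives both $O(1/t)$ bounds for P-CGM, and for RP-CGM whenever the residual
dominates the objective error. For every admissible reweighting, it gives bounded
iterates and a best residual of $O(1/\log t)$.
\end{abstract}

\section{Introduction}

A conditional gradient method (CGM) builds a sparse solution by adding one atom
at a time. Sun and Bach \cite{SB} extend this idea to the penalized problem
\begin{equation}
\underset{x}{\mathrm{minimize}}\quad F(x):=f(x)+h(x),\qquad h(x):=\phi(r(x)).
\label{eq:problem}
\end{equation}
Here $f$ is smooth and convex, $\phi$ is convex and increasing, and
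\begin{equation}
r(x):=\min_{c\ge0}\Big\{\sum_{p\in\mP_0}\gamma(c_p):\sum_{p\in\mP_0}c_p\,p=x\Big\}
\label{eq:r}
\end{equation}
for a finite set of atoms $\mP_0\subset\R^d$ and a concave increasing function
$\gamma$. Given $x$ and a minimizer $c$ in \eqref{eq:r}, put $w_p=\gamma'(c_p)$ and
$r_0=r(x)-w^Tc$. Replacing $\gamma$ by its tangents gives the convex model
\begin{equation}
\bar h(u;x):=\phi(r_0+\kappa_w(u)),\qquad
\kappa_w(u):=\min_{a\ge0}\Big\{w^Ta:\sum_{p\in\mP_0}a_p\,p=u\Big\}.
\label{eq:model}
\end{equation}
With $z(x)=-\nabla f(x)$ and $\theta^{(t)}=2/(t+1)$, the reweighted penalized CGM
(RP-CGM) computes, for $t\ge1$,
\begin{align}
s^{(t)}&\in\argmin_u\;\bar h(u;x^{(t)})-z(x^{(t)})^Tu, \tag{Min-Maj}\\
x^{(t+1)}&=(1-\theta^{(t)})x^{(t)}+\theta^{(t)}s^{(t)}. \tag{Merge}
\end{align}
When $\gamma$ is linear, $\bar h(\cdot\,;x)=h$ and the method is called P-CGM.
Progress is measured by the \emph{residual}
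\begin{equation}
\res(x):=\max_u\;\big\{z(x)^T(u-x)+h(x)-\bar h(u;x)\big\},
\label{eq:res}
\end{equation}
which is the duality gap of the model problem at $x$. The maximum is attained at
any solution of (Min-Maj).

\paragraph{The convergence theorem.}
Write $\Delta^{(t)}=F(x^{(t)})-F(x^*)$, where $x^*$ is a stationary point. The main
theorem of \cite{SB} (Theorem 3 there, with Theorem 1 as a special case) asserts
that, for a suitable constant $G$,
\begin{equation}
\Delta^{(t)}\le\frac{G}{t+1}
\qquad\text{and}\qquad
\min_{i\le t}\res(x^{(i)})\le\frac{3G}{2\log(2)\,(t+1)}.
\label{eq:claim}
\end{equation}
\emph{We do not prove this theorem as printed, because it is false.} Both rates can
fail when $\gamma$ is nonlinear, and the printed condition on $G$ is insufficient
even when $\gamma$ is linear. We prove these two facts and a corrected
theorem.\footnote{Statements and numbering refer to the July 2021 arXiv version of
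\cite{SB}. The abstract of the journal version announces the same $O(1/t)$ rate;
we have not compared the rest of its text.}

\subsection{Related work}

\paragraph{Conditional gradient method.}
On a compact set, the $O(1/t)$ rate of CGM follows from a descent inequality and an
induction \cite{FW,DH}. Jaggi \cite{Jaggi} bounds the best gap by summing over a
final block of iterations. We use both arguments. For nonconvex objectives, other
step sizes give a gap of order $1/\sqrt t$ \cite{LJ,Pokutta}.

\paragraph{Penalized CGM.}
The classical analysis extends to convex penalties with bounded domain
\cite{Bach,Nesterov18}. The short proof in \cite[Appendix A]{MP} does not need a
bounded domain, but its constant is the largest distance between an iterate and its
oracle point, which is the quantity we have to bound. Other works modify the method,
by improvement steps \cite{HJN,YZS} or by restriction to compact subsets \cite{DLU}.
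The closest results are \cite{SB} and its convex predecessor \cite{SB20}, which treat
the unmodified method under quadratic growth of $\phi$. The algorithm, the
assumptions and our Lemma~\ref{lem:descent} are taken from \cite{SB}.

\paragraph{Growth conditions.}
Pe\~na \cite{Pena} analyzes CGM with line search when the second-order error is at
most a multiple of a power of the gap; see also \cite{Zhao}. The power $0$ covers
bounded domains, and the power $1$ covers the strongly convex penalties of
\cite{Ghadimi}. Our Lemma~\ref{lem:step} shows that quadratic growth alone yields the
sum of these two bounds, even under reweighting. The idea of absorbing such an error
once the step size is small is known for non-Lipschitz subgradient methods
\cite[Assumption C]{GL}.

\subsection{Contributions and outline}

\begin{itemize}
\item We give one-dimensional instances that meet every assumption of \cite{SB} and
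violate both bounds in \eqref{eq:claim}, whatever the value of $G$.
\item We prove \eqref{eq:claim}, with a corrected constant, whenever
$\Delta^{(t)}\le\res(x^{(t)})$. This inequality always holds for P-CGM, and \cite{SB}
uses it without proof for RP-CGM. Our argument needs no conjugate functions, no
gradient error bound and no averages over past iterates.
\item For every admissible $\gamma$, the same argument gives bounded iterates and a
best residual of $O(1/\log t)$. By our examples, no bound of order
$(\log t)^{-\alpha}$ with $\alpha>2$ holds in this generality.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:simple} treats one dimension, where the iterates can be followed by
hand and the counterexamples appear. Section~\ref{sec:general} proves the corrected
theorem for general atoms and recession cones. The proofs in the two sections are
independent.

\section{RP-CGM for one-dimensional sparse recovery}
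\label{sec:simple}

\subsection{A convex penalty with a loose majorant}

Take $d=1$, $\mP_0=\{\pm1\}$, and
\[
\phi(\xi)=\tfrac12(1+\xi)^2,\qquad
\gamma(\xi)=\begin{cases}\sqrt{1+2\xi}-1,&0\le\xi\le3/2,\\ \xi/2+1/4,&\xi\ge3/2.\end{cases}
\]
Then $\phi$ is smooth, strictly convex and increasing, with $\phi(\xi)\ge\xi^2/2$.
The function $\gamma$ is concave and differentiable, with $1/2\le\gamma'\le1$. The
penalty $h(x)=\phi(\gamma(|x|))$ equals $1/2+|x|$ for $|x|\le3/2$ and $(2|x|+5)^2/32$
otherwise, so it is convex. For the loss, take
\[
f(x)=-x+\psi(1-x),
\]
where $\psi$ is even and convex with Lipschitz derivative, $\psi(0)=0$, and
$0<\psi'(e)\le e/24$ on $(0,1]$. All assumptions of \cite[Theorems 1 and 3]{SB} hold.
The objective $F$ is convex and equals $1/2+\psi(1-x)$ on $[0,3/2]$. Hence $x^*=1$ is
its global minimizer and its only stationary point.

\begin{property}[Explicit iterates]
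\label{prop:explicit}
Start from $x^{(1)}=0$ and put $e_t=1-x^{(t)}$. For all $t\ge1$, we have $e_t\in(0,1]$ and
\[
e_t-\frac{6\psi'(e_t)}{t+1}\le e_{t+1}\le e_t,\qquad
\Delta^{(t)}=\psi(e_t),\qquad
\res(x^{(t)})=\tfrac12(1+2x^{(t)})\,\psi'(e_t)^2.
\]
\end{property}

\begin{proof}
Let $x=1-e\in[0,1)$. For $u\ge0$,
\[
\bar h(u;x)=\frac12\Big(\sqrt{1+2x}+\frac{u-x}{\sqrt{1+2x}}\Big)^2
=\frac12+u+\frac{(u-x)^2}{2(1+2x)}.
\]
Since $z(x)=1+\psi'(e)$, the (Min-Maj) objective on $u\ge0$ is a strictly convex
quadratic with minimizer $s=x+(1+2x)\psi'(e)>0$. That objective is convex on $\R$, so
$s$ is its unique minimizer, and $\res(x)=(s-x)^2/(2(1+2x))$. Now (Merge) and
$1+2x\le3$ give the bounds on $e_{t+1}$. As $\psi'(e_t)\le e_t/24$, they keep
$e_{t+1}$ in $(0,1]$.
\end{proof}

\subsection{Slow convergence of RP-CGM}

\begin{thm}[Counterexamples]
\label{th:lower}
Run RP-CGM on the problem above from $x^{(1)}=0$.
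\begin{enumerate}
\item[(i)] For $\psi(e)=e^2/48$, that is, for the least squares loss
$f(x)=(x-25)^2/48-13$,
\[
\Delta^{(t)}\ge\frac1{48\sqrt t},\qquad
\min_{i\le t}\res(x^{(i)})\ge\frac1{1152\sqrt t}\qquad(t\ge1).
\]
\item[(ii)] For every $\epsilon>0$, there are an admissible $\psi$ and a constant
$\eta>0$ such that
\[
\Delta^{(t)}\ge\frac{\eta}{(1+\log t)^{1+\epsilon}},\qquad
\min_{i\le t}\res(x^{(i)})\ge\frac{\eta}{(1+\log t)^{2+\epsilon}}\qquad(t\ge1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Property~\ref{prop:explicit}, $\Delta^{(t)}=\psi(e_t)$ and
$\min_{i\le t}\res(x^{(i)})\ge\psi'(e_t)^2/2$. It therefore suffices to bound $e_t$
from below.

(i) By Bernoulli's inequality,
$e_{t+1}^4\ge e_t^4\big(1-\frac1{4(t+1)}\big)^4\ge\frac{t}{t+1}\,e_t^4$. Thus $e_t^4\ge1/t$.

(ii) Take an integer $n\ge2/\epsilon$, and set $\psi'(e)=\min(e,1)^{n+1}/(24n)$ for
$e\ge0$. With $a=e_t^n/(4(t+1))\le1/8$, we get
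$e_{t+1}^n\ge e_t^n(1-a/n)^n\ge e_t^n(1-a)$. Hence
\[
e_{t+1}^{-n}\le e_t^{-n}(1+2a)=e_t^{-n}+\frac1{2(t+1)},
\]
and so $e_t^{-n}\le1+\log t$. Finally, $\psi(e_t)$ and $\psi'(e_t)^2$ are constant
multiples of $e_t^{n+2}$ and $e_t^{2n+2}$.
\end{proof}

\paragraph{Where the earlier proof fails.}
The proof of \cite[Property 12]{SB} uses $\res(x^{(t)})\ge\Delta^{(t)}$. The residual
bounds the suboptimality of $x^{(t)}$ in the model problem, but the optimal value of
that problem can exceed $F(x^*)$. In instance (i),
$\res(x^{(t)})/\Delta^{(t)}=(1+2x^{(t)})/24\le1/8$. No other reading of $\Delta^{(t)}$
rescues \eqref{eq:claim}, since the residual bound fails on its own.

\paragraph{The printed pseudocode.}
We define the step by (Min-Maj), as do \cite[Theorem 1 and Lemma 1]{SB}. The closed form
for its length in \cite[Algorithm 2]{SB} omits $r_0$ and the weights. Read literally,
it gives $s=\sqrt{1+2x}\,\psi'(1-x)$ in our examples. The iterates then remain in
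$[0,1/2]$, and \eqref{eq:claim} fails again.

\section{P-CGM and RP-CGM for general sparse optimization}
\label{sec:general}

Let $\mC$ be the convex cone generated by $\mP_0$. It is the domain of $h$, and we
start from any $x^{(1)}\in\mC$. On the span of $\mP_0$, we use the gauge of the
symmetrized atoms,
\[
\|u\|:=\min\Big\{\sum_{p\in\mP_0}|a_p|:\sum_{p\in\mP_0}a_p\,p=u\Big\}.
\]

\subsection{Smoothness and directions of recession}

As in \cite{SB}, we allow a convex cone $\mK$ of unpenalized directions, over which the
method minimizes exactly at each iteration. The introduction described the case
$\mK=\{0\}$.

\begin{assumption}[Loss]
\label{ass:f}
The function $f$ is convex and differentiable. For some $L>0$,
$f(x+u)\le f(x)+\nabla f(x)^Tu+\frac L2\|u\|^2$ for all $x\in\R^d$ and all $u$ in the
span of $\mP_0$. For each $x\in\mC$, there is a point
$y(x)\in\argmin_{y\in\mK}f(x+y)$.
\end{assumption}

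The last condition says that the method is well defined. From now on, in (Min-Maj),
in \eqref{eq:res} and elsewhere,
\[
\hat f(x):=f(x+y(x)),\qquad z(x):=-\nabla f(x+y(x)),\qquad F:=\hat f+h.
\]

\begin{property}[Reduced loss]
\label{prop:loss}
For all $x,u\in\mC$,
\[
0\le\hat f(u)-\hat f(x)+z(x)^T(u-x)\le\tfrac L2\|u-x\|^2.
\]
\end{property}

\begin{proof}
The upper bound follows from $\hat f(u)\le f(u+y(x))$ and smoothness. For the lower
bound, convexity gives $\hat f(u)\ge\hat f(x)-z(x)^T(u-x)-z(x)^T(y(u)-y(x))$, and
optimality of $y(x)$ gives $z(x)^T(y(u)-y(x))\le0$.
\end{proof}

\subsection{Convex majorant}

\begin{assumption}[Penalty]
\label{ass:h}
The function $\gamma:\R_+\to\R_+$ is concave and differentiable, with
$\gamma'\ge\gamma_{\min}>0$. The function $\phi:\R_+\to\R_+$ is convex and
nondecreasing, with $\phi(\xi)\ge\mu\xi^2-\phi_0$ for some $\mu>0$ and $\phi_0\in\R$.
\end{assumption}

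These conditions follow from \cite[Assumptions 1 and 3]{SB}. Set
$m:=\mu\gamma_{\min}^2$ and $\sigma:=\max_{p\in\mP_0}|p^Tz(0)|$, so that
$z(0)^Tu\le\sigma\|u\|$.

\begin{property}[Majorant]
\label{prop:model}
For $x\in\mC$, the function $\bar h(\cdot\,;x)$ is convex, is at least $h$, and equals
$h$ at $x$. Moreover,
\[
\bar h(u;x)-\bar h(0;x)\ge m\|u\|^2-\phi_0-\phi(0)\qquad(u\in\mC).
\]
\end{property}

\begin{proof}
Convexity holds because $\kappa_w$ is convex and $\phi$ is convex and nondecreasing.
For $a\ge0$, concavity gives $\sum_p\gamma(a_p)\le r_0+w^Ta$. Taking $a=0$ shows that
$r_0\ge0$. Minimizing over the decompositions of $u$ shows that
$r(u)\le r_0+\kappa_w(u)$, with equality at $u=x$ because $\kappa_w(x)\le w^Tc$.
Finally, let $\xi=\kappa_w(u)\ge\gamma_{\min}\|u\|$. By convexity of $\phi$,
\[
\phi(r_0+\xi)-\phi(r_0)\ge\phi(\xi)-\phi(0)\ge m\|u\|^2-\phi_0-\phi(0).\qedhere
\]
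\end{proof}

In particular, $\res\ge0$. Also, (Min-Maj) has a solution, since its objective is
coercive and continuous on $\mC$ ($\kappa_w$ is polyhedral). Ties there and in
\eqref{eq:r} may be broken arbitrarily.\footnote{In \cite{SB}, the term
$\max_u\{z^Tu-\bar h(u;x)\}$ of the gap \eqref{eq:res} is written as
$\phi^*(\nu)-r_0\nu$, where $\nu=\max_pp^Tz/w_p$. This expression is exact when
$r_0=0$ or the maximizer is nonzero, which covers P-CGM and
Section~\ref{sec:simple}. Otherwise it may overestimate the gap.}
By Property~\ref{prop:loss} and $r(x)\ge\gamma_{\min}\|x\|$,
\begin{equation}
F(x)\ge\hat f(0)-\sigma\|x\|+m\|x\|^2-\phi_0,
\label{eq:coercive}
\end{equation}
so $F$ is bounded below and has bounded sublevel sets.

\begin{property}[Residual of P-CGM]
\label{prop:convex}
If $\gamma$ is linear, then $\res(x)\ge F(x)-\inf F$ for all $x\in\mC$.
\end{property}

\begin{proof}
Here $\bar h(\cdot\,;x)=h$. For every $u\in\mC$, Property~\ref{prop:loss} gives
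$\res(x)\ge z(x)^T(u-x)+h(x)-h(u)\ge F(x)-F(u)$.
\end{proof}

\subsection{Convergence}

In the two lemmas, $x\in\mC$ is arbitrary, $z=z(x)$, and $s$ solves (Min-Maj) at $x$.

\begin{lemma}[One step descent]
\label{lem:descent}
For $\theta\in[0,1]$ and $x^+=(1-\theta)x+\theta s$,
\[
F(x^+)\le F(x)-\theta\,\res(x)+\tfrac L2\theta^2\|s-x\|^2.
\]
\end{lemma}

\begin{proof}
Add the following consequences of Properties~\ref{prop:loss} and~\ref{prop:model}:
\begin{align*}
\hat f(x^+)&\le\hat f(x)-\theta z^T(s-x)+\tfrac L2\theta^2\|s-x\|^2,\\
h(x^+)&\le\bar h(x^+;x)\le h(x)-\theta\big(h(x)-\bar h(s;x)\big).\qedhere
\end{align*}
\end{proof}

The next lemma takes the place of a diameter bound. Its proof compares both $s$ and
$x$ with the origin. Define
\begin{equation}
C:=\phi_0+\phi(0)+\frac{\sigma^2}{2m}\ge0,\qquad
B:=\frac{6L}m+\frac{8L^2}{m^2},\qquad A:=BC.
\label{eq:constants}
\end{equation}

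\begin{lemma}[The residual controls the step]
\label{lem:step}
$\frac L2\|s-x\|^2\le A+B\,\res(x)$.
\end{lemma}

\begin{proof}
Put $v=z-z(0)$, $\rho=C+\res(x)$, and $q(u)=\bar h(u;x)-\bar h(0;x)-z^Tu$.
Property~\ref{prop:model} and the bound
$z(0)^Tu\le\frac m2\|u\|^2+\frac{\sigma^2}{2m}$ give $q(u)\ge\frac m2\|u\|^2-v^Tu-C$.
Since $s$ minimizes $q$, we have $q(s)\le q(0)=0$, and hence
$q(x)=q(s)+\res(x)\le\res(x)$. Therefore
\begin{equation}
\tfrac m2\|x\|^2-v^Tx\le\rho,\qquad \tfrac m2\|s\|^2-v^Ts\le\rho.
\label{eq:origin}
\end{equation}
To bound the inner products, we use the usual co-coercivity argument
(cf.\ \cite[Theorem 2.1.5]{Nesterov04}). For $u\in\mC$, three applications of
Property~\ref{prop:loss} give
\[
\hat f(0)-z(0)^T(x+u)\le\hat f(x+u)\le\hat f(x)-z^Tu+\tfrac L2\|u\|^2
\le\hat f(0)-z^T(x+u)+\tfrac L2\|u\|^2.
\]
Thus $v^T(x+u)\le\frac L2\|u\|^2$.

The choice $u=0$ gives $v^Tx\le0$. By \eqref{eq:origin}, $\|x\|^2\le2\rho/m$ and
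$-v^Tx\le\rho$.

The choice $u=\frac m{2L}s$ then gives $v^Ts\le\frac{2L}m\rho+\frac m4\|s\|^2$. By
\eqref{eq:origin}, $\|s\|^2\le\frac4m\big(1+\frac{2L}m\big)\rho$.

Together, $\frac L2\|s-x\|^2\le L\|x\|^2+L\|s\|^2\le B\rho$.
\end{proof}

Fix an integer $t_0\ge8B$. Let $F^*$ be any finite lower bound on the values
$F(x^{(t)})$, for example $\inf F$, and put $\Delta^{(t)}=F(x^{(t)})-F^*\ge0$. For
$t\ge t_0$ we have $B\theta^{(t)}\le1/4$, so the two lemmas combine to give
\begin{equation}
\Delta^{(t+1)}\le\Delta^{(t)}-\frac{3\,\res(x^{(t)})}{2(t+1)}+\frac{4A}{(t+1)^2}
\qquad(t\ge t_0).
\label{eq:rec}
\end{equation}

\begin{thm}[Convergence]
\label{th:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:h} hold, with $A$, $t_0$ and $\Delta^{(t)}$ as
above.
\begin{enumerate}
\item[(a)] The iterates of RP-CGM are bounded, $F(x^{(t)})$ converges, and
\[
\min_{i\le t}\res(x^{(i)})\le\frac23\cdot
\frac{\Delta^{(t_0)}+4A/t_0}{\log\big((t+2)/(t_0+1)\big)}\qquad(t\ge t_0).
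\]
\item[(b)] Suppose that $\Delta^{(t)}\le\res(x^{(t)})$ for $t\ge t_0$. By
Property~\ref{prop:convex}, this always holds for P-CGM with $F^*=\inf F$. Choose
$G\ge24A$ such that $G\ge(t+1)\Delta^{(t)}$ for $t\le t_0$ and $G\ge t_0\,\res(x^{(1)})$.
Then, for all $t\ge1$,
\[
\Delta^{(t)}\le\frac G{t+1}\qquad\text{and}\qquad
\min_{i\le t}\res(x^{(i)})\le\frac{3G}{2\log(2)\,(t+1)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $R_t=\min_{i\le t}\res(x^{(i)})$. For $t_0\le k\le t$, summing \eqref{eq:rec} from
$k$ to $t$ gives
\begin{equation}
\frac32SR_t\le\Delta^{(k)}+\sum_{i=k}^t\frac{4A}{(i+1)^2},
\qquad\text{where }S:=\sum_{i=k}^t\frac1{i+1}\ge\log\frac{t+2}{k+1}.
\label{eq:sum}
\end{equation}

(a) The residual bound is \eqref{eq:sum} with $k=t_0$. By \eqref{eq:rec}, the
nonnegative sequence $\Delta^{(t)}+4A/t$ is nonincreasing for $t\ge t_0$. So
$F(x^{(t)})$ converges, and \eqref{eq:coercive} bounds the iterates.

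(b) The first bound holds for $t\le t_0$ by the choice of $G$. If it holds at some
$t\ge t_0$, then \eqref{eq:rec} and $4A\le G/2$ give
\[
\Delta^{(t+1)}\le\Big(1-\frac3{2(t+1)}\Big)\frac G{t+1}+\frac{G}{2(t+1)^2}
=\frac{Gt}{(t+1)^2}\le\frac G{t+2}.
\]
For the second bound, first let $t<2t_0$. Then $R_t\le G/t_0\le2G/(t+1)$, which
suffices. For $t\ge2t_0$, take $k=\lfloor t/2\rfloor$ in \eqref{eq:sum}. Its right side
is at most $(G+4AS)/(k+1)$. Moreover $t+1\le2(k+1)\le t+2$, so $S\ge\log2$ and
\[
R_t\le\frac43\Big(\frac1{\log2}+\frac16\Big)\frac G{t+1}\le\frac{3G}{2\log(2)\,(t+1)}.
\]
The last step is the inequality $\log2\le3/4$.
\end{proof}

The condition $G\ge t_0\,\res(x^{(1)})$ is used only for the residual bound at
$t<2t_0$. The proof also uses only the steps with $t\ge t_0$. Taking $t_0\ge2$ therefore
covers the arbitrary initial recession component allowed in \cite{SB}.

\paragraph{Comparison with the earlier proof.}
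Sun and Bach bound $s^{(t)}$ through the growth of $(\phi^*)'$ and a gradient error
estimate, and then expand $x^{(t)}$ over all past atoms
\cite[Properties 1 and 11, Lemmas 2 and 3]{SB}. The resulting recursion contains a
weighted average of all earlier $\sqrt{\Delta^{(i)}}$, and three further results are
used to extract the rates \cite[Property 12, Lemmas 4 and 5]{SB}. Lemma~\ref{lem:step}
concerns a single point and does not refer to $x^*$. For this reason, \eqref{eq:rec} has
no memory and remains valid for nonlinear $\gamma$.

\paragraph{Why the constants must change.}
Our $A$ and $B$ differ from those of \cite{SB}, whose printed values cannot be kept.
Multiply $f$ and $\phi$ by $\lambda>0$. This leaves the iterates and the printed $A$ and
$B$ unchanged, but multiplies $\Delta^{(t)}$ by $\lambda$. If $\gamma(\xi)=\xi$ and
$L\le\mu/5$, the printed $B=3L^2/\mu^2$ satisfies $6B<1$, and the only requirement on
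$G$ in \cite[Theorem 3]{SB} is $G>24A$. From any nonoptimal start, \eqref{eq:claim} then
fails for large $\lambda$. The constant $A$ in \eqref{eq:constants} scales with
$\lambda$.

\paragraph{Other step sizes.}
The logarithmic rates are due to the schedule $2/(t+1)$. For a horizon $T\ge16B^2$ and
the constant step $\theta=T^{-1/2}$, the two lemmas give
$F(x^+)\le F(x)-\frac34\theta\,\res(x)+A/T$. Summing, as in the compact case
\cite[Theorem 4.7]{Pokutta}, we obtain for every admissible $\gamma$
\[
\min_{i\le T}\res(x^{(i)})\le\frac{4\,\big(F(x^{(1)})-\inf F+A\big)}{3\sqrt T}.
\]

\section{Conclusion}

Under quadratic growth of the penalty, the residual controls the length of a
conditional gradient step, and the classical CGM analysis then applies on an unbounded
domain. This proves the $O(1/t)$ rates of Sun and Bach for P-CGM, including directions
of recession. For RP-CGM with step size $2/(t+1)$ those rates are false, and the
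worst-case decay of the best residual is logarithmic. Theorems~\ref{th:lower}
and~\ref{th:main} place the exponent of the logarithm between $1$ and $2$; we have not
determined it. We have not re-examined the screening rules of \cite{SB}. Their support
identification rate is stated for convex penalties, where Theorem~\ref{th:main}(b)
supplies the convergence rate that it relies on.

\end{document}
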